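\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{Distribution and upper tail of the minimum rank distance\\ of random codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum rank distance $d$ of random codes and random $\F$-linear codes of $m\times n$ matrices, where $n\le m$ and $q$ is fixed. Loidreau estimated its mean up to $O(1)$. In the whole range of his theorem, we determine the distribution of $d$ up to an exponentially small error and bound its upper tail. This gives the mean and the variance up to $o(1)$. For $\F$-linear codes of rate bounded away from $0$ and $1$ and large $n$, we show that $d$ exceeds the Gilbert--Varshamov distance by $s\ge2$ or more with probability at most $q^{-csmn^2}$, where the second moment method gives $q^{-\Theta(sm)}$. When $s$ is proportional to $n$ and the Singleton bound allows such codes, the probability is $q^{-\Theta(m^2n^2)}$.
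\end{abstract}

\section{Introduction}

Codes in rank metric go back to Delsarte \cite{Del}, Gabidulin \cite{Gab} and Roth \cite{Roth}. Their words are $m\times n$ matrices over $\F$, and the distance between two words is the rank of their difference. They are used in storage, network coding and cryptography. Since the Singleton bound is attained for all parameters, good codes lie far above the Gilbert--Varshamov (GV) bound. It is natural to ask where a typical code lies, and how rare the better ones are.

Loidreau \cite[Theorem 2]{Loi06}, see also \cite{Loi14}, gave the estimates $\E(d)=\mathcal M+O(1)$ and $\mathrm{Var}(d)=O(\mathcal M)$ for the minimum rank distance $d$ of a random code. Here $\mathcal M$ is explicit, and in the $\F$-linear case it is the GV distance. Square linear codes were also studied by Tan, Balzano and Draper \cite{TBD}. The best general bounds that we know for linear codes are the first and second moment bounds of Gruica and Ravagnani \cite[Theorem 3.8]{GR}. If about $\lambda_t$ words of rank at most $t$ are expected, up to scalars, they read
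\[
\Pr(d\le t)\le\lambda_t,\qquad \Pr(d>t)=O(1/\lambda_t).
\]
These already confine $d$ to two values with high probability. They do not give the weights of the two values, and the second bound decays slowly. Asgarli, Duan, Kaplan and Lai \cite{ADKL} recently found the limiting distribution when $q\to\infty$ and the size of the matrices is fixed. Their bound on the upper tail is again Chebyshev's.

In Hamming metric, a Poisson law for the number of words of low weight is due to Bender and Canfield \cite{BC}. Hao, Huang, Livshyts and Tikhomirov \cite{HHLT} obtained the distribution of the minimum distance in length $\ell$ with error $e^{-c\sqrt\ell}$. Yuan and Zhu used the Bonferroni inequalities in \cite{YZ1}, and controlled the dependencies among $O(\ell)$ words of low weight in \cite{YZ2}. Linial and Mosheiff \cite{LM} showed that only boundedly many moments of the weight distribution are Gaussian. This is an obstacle to improving Chebyshev's bound by higher moments.

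Here $q$ is fixed and $n\le m$. Let $K$ be the dimension of the code, or in the non-linear case the base $q$ logarithm of its number of pairs of words. Assume that $K/mn$ is bounded away from $1$ and that $L=Kn/m$ is large, which covers the range of Loidreau's theorem. We prove that, for all $t$,
\[
\Pr(d>t)=e^{-\lambda_t}+O(e^{-cL})\qquad\text{and}\qquad \Pr(d>t)=O\big((1+\lambda_t/L)^{-cL}\big).
\]
The first estimate is a counterpart of \cite{HHLT}. For square codes its error is exponential in $K$ itself. The second is our main contribution: at constant rate it replaces $1/\lambda_t$ by $(1+\lambda_t/n^2)^{-cn^2}$.

In Section 2 we collect estimates on spheres and balls. In Section 3 we state and prove the theorem. To get around the obstacle above, we delete the Fourier coefficients of low rank from the uniform measure on a sphere. They are non-negative, so their contribution has the favourable sign, and what remains has small moments up to order $cL$. In Section 4 we show that the tail bound has the right order for every $t$ when the code is given by an unconditioned random generator matrix, at constant rate and with $m=O(n)$.

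\section{Properties of spheres and balls in rank metric}

Throughout, $n\le m$ and $V$ is the space of $m\times n$ matrices over $\F$. Linear means $\F$-linear. We use the following theorem of Delsarte and Gabidulin \cite{Del,Gab}: a linear code of dimension $K\ge1$ with $d>t$ exists if and only if $K\le m(n-t)$. The necessity is the Singleton bound.

\subsection{Bounds on the volumes}

Let $\mathcal S_t$ and $\mathcal B_t$ be the numbers of matrices of rank $t$ and of rank at most $t$, and put
\[
g_t=(m-t)(n-t).
\]
We have $\mathcal S_t=\gb nt\prod_{i<t}(q^m-q^i)$ and $\mathcal B_t\le\gb nt q^{mt}$. Since $\prod_{i\ge1}(1-q^{-i})>1/4$, the Gaussian binomial $\gb nt$ lies between $q^{t(n-t)}$ and $4q^{t(n-t)}$. Hence
\begin{equation}\label{vol}
\tfrac14\,q^{mn-g_t}\le\mathcal S_t\le\mathcal B_t\le4q^{mn-g_t}\le 4q^{2mt}.
\end{equation}

\subsection{Bounds on the Fourier coefficients}

Fix a non-trivial additive character $\chi$ of $\F$ and let $\langle x,y\rangle=\sum x_{ij}y_{ij}$. For a real function $f$ on $V$, put
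\[
\hat f(y)=\sum_x f(x)\chi(\langle x,y\rangle),\qquad \Gamma(f)=\E_y|\hat f(y)|^3,
\]
where $\E_y$ is the average over $V$. Norms are taken for the counting measure, so $\|f\|_2^2=\E_y|\hat f(y)|^2$. The same notation is used on powers of $V$.

Let $\one_t$ be the indicator function of the matrices of rank $t$, and let $\sigma_t=\one_t/\mathcal S_t$. Let $\beta_t$ be the uniform probability on the non-zero matrices of rank at most $t$. The Fourier coefficients of these functions are real and depend only on the rank. Those of $\one_t$ are the $q$-Krawtchouk numbers of \cite{Del}. Finally put
\[
\Delta_t=\frac{t\,g_t}{16m}.
\]

\begin{lemma}\label{fourier}
Let $1\le t\le n$ and let $y$ have rank $\rho$.
\begin{enumerate}
\item[(i)] $|\hat\sigma_t(y)|\le4q^{-t\rho/2}$ and $|\hat\beta_t(y)|\le20q^{-t\rho/4}$.
\item[(ii)] $\Gamma(\nu)\le36q^{-\Delta_t}\|\nu\|_\infty$ for $\nu=\sigma_t$ and for $\nu=\beta_t$.
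\item[(iii)] $\hat\sigma_t(y)\ge0$ if $\rho<n-t$.
\item[(iv)] $\E_x|\hat\one_i(x)|\le4q^{in}$ for $0\le i\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi$ be a bilinear form of rank $k$. By Cauchy--Schwarz and Parseval, the average of $\chi(\phi)$ over a product of two sets of densities $a,a'$ has modulus at most $(q^kaa')^{-1/2}$ (Lindsey's lemma). Now $\sigma_t$ is the law of $XG$, where $X$ and $G$ are independent uniform matrices of full rank, of sizes $m\times t$ and $t\times n$. Both range over sets of density at least $1/4$, and the form $\langle XG,y\rangle$ has rank $t\rho$. This gives the first bound.

The measure $\beta_t$ is a mixture of $\sigma_1,\dots,\sigma_t$. For $i<t/2$ we have $g_i-g_t=(t-i)(m+n-t-i)\ge tn/4$. So by (\ref{vol}) these $i$ have total weight at most $16q^{-tn/4}$. The other $i$ contribute at most $4q^{-t\rho/4}$.

(ii) At most $4q^{g_t/2}$ matrices $y$ have rank at most $g_t/(4m)$. They contribute to $\Gamma(\nu)$ at most $4q^{g_t/2-mn}\le16q^{-g_t/2}\|\nu\|_\infty$. For the others, $|\hat\nu(y)|\le20q^{-\Delta_t}$ by (i). We conclude with $\E_y|\hat\nu(y)|^2=\|\nu\|_\infty$ and $\Delta_t\le g_t/2$.

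(iii) For a subspace $W$ of $\F^n$, let $V_W$ be the space of matrices whose rows lie in $W$. M\"obius inversion in the lattice of subspaces gives, for $0\le i\le n$,
\begin{equation}\label{moebius}
\one_i=\gb ni\sum_{k=0}^i(-1)^kq^{\binom k2}\gb ik\ \E_{\dim W=i-k}\,\one_{V_W}.
\end{equation}
The transform of $\one_{V_W}$ at $y$ is $q^{m\dim W}$ if $W$ is orthogonal to the rows of $y$, and $0$ otherwise. Hence $\hat\one_t(y)=\gb nt\sum_{k=0}^t(-1)^ku_k$, where
\[
u_k=q^{\binom k2}\gb tk q^{m(t-k)}\prod_{l=0}^{t-k-1}\frac{q^{n-\rho-l}-1}{q^{n-l}-1}>0 .
\]
The alternating sum is non-negative because
\[
\frac{u_{k+1}}{u_k}=\frac{q^k(q^{t-k}-1)}{q^m(q^{k+1}-1)}\cdot\frac{q^{n-t+k+1}-1}{q^{n-t+k+1-\rho}-1}\le2q^{t-m+\rho}\le1 .
\]

(iv) We have $\E_x|\hat\one_{V_W}(x)|=1$. By (\ref{moebius}) and the $q$-binomial theorem,
\[
\E_x|\hat\one_i(x)|\le\gb ni\prod_{l=0}^{i-1}(1+q^l)\le4q^{i(n-i)}q^{i^2}.\qedhere
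\]
\end{proof}

\section{Random codes}

We use the two ensembles of \cite{Loi06}.

\begin{defi}\hfill
\begin{itemize}
\item A random linear code is a uniformly chosen subspace of $V$ of a given dimension $K\ge1$. We put $\displaystyle\lambda_t=\frac{q^K}{q-1}\cdot\frac{\mathcal B_t-1}{q^{mn}}$.
\item A random non-linear code is a uniformly chosen subset of $V$ of a given size $M\ge2$. We put $K=\log_q\binom M2$ and $\displaystyle\lambda_t=q^K\,\frac{\mathcal B_t-1}{q^{mn}}$.
\end{itemize}
In both cases $d$ is the minimum rank distance of the code, and
\[
L=\frac{Kn}m,\qquad D=\sqrt{\frac{(m-n)^2}4+K},\qquad\mathcal M=\frac{m+n}2-D .
\]
\end{defi}

By (\ref{vol}) and the union bound, for $1\le t\le n$,
\begin{equation}\label{lambda}
\frac{q^{K-g_t}}{4q}\le\lambda_t\le4q^{K-g_t},\qquad\Pr(d\le t)\le2\lambda_t .
\end{equation}

\begin{theorem}\label{main}
Fix $q$ and $0<\alpha<1$. There are $c,C,L_0>0$, depending only on $q$ and $\alpha$, with the following property. For a random code, linear or not, with $n\le m$, $K\le\alpha mn$ and $L\ge L_0$, and for every integer $0\le t\le n$,
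\begin{align*}
\text{\rm(a)}\qquad&\big|\Pr(d>t)-e^{-\lambda_t}\big|\le Ce^{-cL},\\
\text{\rm(b)}\qquad&\Pr(d>t)\le C\,(1+\lambda_t/L)^{-cL}.
\end{align*}
\end{theorem}

For large $n$, the hypotheses of \cite[Theorem 2]{Loi06} imply $K\ge m+n$, hence $L\ge n$, and $K\le\alpha mn$ for some fixed $\alpha<1$. The centre used there is $\mathcal M+o(1)$. The next corollary therefore sharpens that theorem in its whole range.

\begin{corollary}\label{moments}
Under the hypotheses of Theorem \ref{main}, let $t_0$ be an integer nearest to $\mathcal M$ and let $u=e^{-\lambda_{t_0}}$. Then
\[
\E(d)=t_0+u+O(q^{-D/2}+e^{-cL}),\qquad \mathrm{Var}(d)=u(1-u)+O(q^{-D/2}+e^{-cL}).
\]
\end{corollary}

The second corollary measures how rare the linear codes above GV are.

\begin{corollary}\label{rare}
Fix $q$ and $\varepsilon>0$. There is $c>0$ such that the following holds for large $n$. Consider a random linear code with $n\le m$ and $\varepsilon mn\le K\le(1-\varepsilon)mn$. Let $t=\mathcal M+s\le n$ be an integer, with $s\ge1/2$. Then
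\[
\Pr(d>t)\le q^{-csmn^2}.
\]
If moreover $s\ge\varepsilon n$ and $K\le m(n-t)$, then $q^{-m^2n^2}\le\Pr(d>t)\le q^{-cm^2n^2}$.
\end{corollary}

\begin{remark}
The distribution stated in \cite[Proposition 5]{Loi06} is computed as if the words, or the pairs of words, were independent. We do not use it. For linear codes it would give about $e^{-(q-1)\lambda_t}$ for $\Pr(d>t)$. This disagrees with (a) when $q>2$, and with the lower bound of Corollary \ref{rare} for every $q$.
\end{remark}

\subsection{Moments of a sum over a random kernel}

Let $H:V\to\F^r$ be a uniformly chosen linear map, with adjoint $H^*$. When $r=mn-K$, it fails to be onto with probability at most $q^{-K}\le 1/2$. Given that it is onto, its kernel is a random linear code of dimension $K$. For a real function $f$ on $V$, put
\begin{equation}\label{poisson}
Y_f=q^r\sum_{x\in\ker H}f(x)=\sum_{z\in\F^r}\hat f(H^*z).
\end{equation}
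As in \cite{LM}, we expand the moments according to linear relations. For $x\in V^p$, let $R(x)=\{e\in\F^p:\sum e_ix_i=0\}$. For a subspace $R$ of $\F^p$, let
\[
\Lambda_R(f)=\sum_{x\in V^p:\ R(x)\supseteq R}f(x_1)\cdots f(x_p).
\]
The probability that $x_1,\dots,x_p$ all lie in $\ker H$ is $q^{-rp}|R(x)|^r$. Moreover $|R(x)|^r=\sum_{R\subseteq R(x)}N_R$, where $N_R\le q^{r\dim R}$ is the number of $r$-tuples that span $R$. Hence
\begin{equation}\label{expand}
\E(Y_f^p)=\sum_RN_R\,\Lambda_R(f)\le\sum_Rq^{r\dim R}|\Lambda_R(f)|.
\end{equation}

Let $\dim R=a$. An \emph{information set} is a set $A$ of $p-a$ coordinates on which $R^\perp$ projects bijectively. The condition $R(x)\supseteq R$ then takes the form
\[
x_i=\sum_{k\in A}T_{ik}x_k\qquad(i\notin A),
\]
for an $a\times(p-a)$ matrix $T$ over $\F$, and $(A,T)$ determines $R$. We write $T_{IJ}$ for submatrices, $f(x_I)$ for $\prod_{i\in I}f(x_i)$, and $b_+$ for $\max(b,0)$.

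We give two bounds on $\Lambda_R(f)$. The first exploits cancellation. It uses a pair of bases that are as far apart as possible, a device due to Kishi and Kajitani \cite{KK}.

\begin{lemma}\label{first}
If $\|f\|_\infty\le h$, $\|f\|_2^2\le h$ and $\|\hat f\|_\infty\le\eta\le1$, then $|\Lambda_R(f)|\le h^a\eta^{(p-2a)_+}$.
\end{lemma}

\begin{proof}
Choose information sets $A,A'$ with $|A\cup A'|$ maximal, and let $T$ be the matrix of $A$. Put $Q=A\cap A'$, $I=A\setminus Q$ and $I'=A'\setminus Q$, and let $P$ be the complement of $A\cup A'$.

If $T_{ik}\ne0$ for some $i\in P$ and $k\in Q$, exchanging $k$ for $i$ in $A$ gives an information set whose union with $A'$ is larger. So $T_{PQ}=0$. Since $A'$ is an information set, $T_{I'I}$ is invertible. Thus
\[
\Lambda_R(f)=\sum_{x_I}f(x_I)\,f(T_{PI}x_I)\,\Phi(T_{I'I}x_I),\qquad\text{where}\quad\Phi(z)=\sum_{x_Q}f(x_Q)\,f(z+T_{I'Q}x_Q).
\]
The transform of $\Phi$ is that of $z\mapsto f(z)$ on $V^{I'}$, multiplied by $|Q|$ values of $\hat f$. Therefore $\|\Phi\|_2\le\eta^{|Q|}\|f\|_2^{|I|}$. By Cauchy--Schwarz, $|\Lambda_R(f)|\le h^{|P|+|I|}\eta^{|Q|}$. Finally $|P|+|I|=a$ and $|Q|=p-a-|I|\ge p-2a$.
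\end{proof}

There are about $q^{p^2/4}$ subspaces $R$, which is too many for Lemma \ref{first} alone when $p$ is of order $L$. We need an additional saving that grows with the complexity of $R$. For each $R$, fix one information set $A$ and its matrix $T$. Let $\kappa(R)$ be the largest $k\ge 0$ for which there are a set $S$ of $k$ rows and two \emph{disjoint} sets $J,J'$ of $k$ columns such that $T_{SJ}$ and $T_{SJ'}$ are both invertible.

A sum of random points of a ball rarely lies in the ball, a fact exploited in \cite{GHK,GuR}. The next lemma expresses this for $\kappa(R)$ sums at once.

\begin{lemma}\label{second}
Suppose that $|f|\le\omega$, where $\|\omega\|_\infty\le h$, $\Gamma(\omega)\le\gamma h$ and $\|\omega\|_1\le w$ with $w\ge1$. Then $|\Lambda_R(f)|\le h^aw^p\gamma^{\kappa(R)}$.
\end{lemma}

\begin{proof}
Take $S,J,J'$ of size $\kappa=\kappa(R)$. In $\Lambda_R(\omega)$, bound by $h$ the factors that belong to the $a-\kappa$ rows outside $S$, and fix $x_k$ for $k\in A\setminus(J\cup J')$. Let $\Omega=\omega^{\otimes\kappa}$. The remaining sum is, for some $z\in V^\kappa$,
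\[
\sum_{x_J,x_{J'}}\Omega(x_J)\,\Omega(x_{J'})\,\Omega(T_{SJ}x_J+T_{SJ'}x_{J'}+z)\le\E_y\big|\hat\Omega(y)\,\hat\Omega(T_{SJ}^{\top}y)\,\hat\Omega(T_{SJ'}^{\top}y)\big|,
\]
by Fourier inversion. Both matrices are invertible, so H\"older's inequality bounds this by $\Gamma(\Omega)=\Gamma(\omega)^\kappa\le(\gamma h)^\kappa$. Summing over the fixed variables, with their weights $\omega(x_k)$, costs a factor at most $w^p$.
\end{proof}

\begin{lemma}\label{count}
At most $5^p(qp)^aq^{3\kappa p}$ subspaces $R$ of $\F^p$ have dimension $a$ and $\kappa(R)=\kappa$. If $R\ne0$ and $\kappa(R)=0$, then $R$ contains a vector of Hamming weight $1$ or $2$.
\end{lemma}

\begin{proof}
There are at most $5^p$ choices for $(A,S,J,J')$, and at most $q^{\kappa(p-a)}$ for the rows of $T$ in $S$.

Consider a row $i\notin S$. Subtracting a combination of the rows in $S$ gives a vector $v$ that vanishes on $J$. Another combination gives a vector $v'$ that vanishes on $J'$. Suppose that each of $v,v'$ has at least two non-zero entries outside $J\cup J'$. Then there are distinct columns $k,k'\notin J\cup J'$ with $v_k\ne0$ and $v'_{k'}\neq0$. The sets $S\cup\{i\}$, $J\cup\{k\}$, $J'\cup\{k'\}$ contradict the maximality of $\kappa$.

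So row $i$ is the sum of a combination of the rows in $S$, a vector supported on $J\cup J'$, and a vector of weight at most $1$. This leaves at most $q^{3\kappa}qp$ choices for it, and the count follows. If $\kappa=0$, every row of $T$ has weight at most $1$, which gives the second assertion.
\end{proof}

\subsection{A Poisson approximation}

\begin{prop}\label{bulk}
Let $1\le t\le n$ and $r\ge0$. Put $b=(\mathcal B_t-1)/(q-1)$ and $\lambda=bq^{-r}$. Let $Z$ be the number of lines of $\ker H$ spanned by a matrix of rank at most $t$. Then $|\Pr(Z=0)-e^{-\lambda}|\le Ce^{-c\Delta_t}$, where $c,C>0$ depend only on $q$.
\end{prop}

\begin{proof}
We may assume that $\Delta_t$ is large. Put $p=\lfloor\Delta_t/21\rfloor$ and $\gamma=36q^{-\Delta_t}$, so that $\gamma\le q^{-20p}$.

Suppose first that $\lambda\le p/10$. For $1\le s\le p$,
\[
s!\,\E\binom Zs=(q-1)^{-s}q^{-rs}\sum_x|R(x)|^r,
\]
where $x$ runs over the $s$-tuples of pairwise non-proportional non-zero matrices of rank at most $t$. Replacing $|R(x)|$ by $1$ gives $s!\,\E\binom{Z'}s$, where $Z'$ is binomial with parameters $b$ and $q^{-r}$.

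If $R(x)\ne0$, then $\kappa(R(x))\ge1$ by Lemma \ref{count}. By Lemma \ref{fourier}(ii), Lemma \ref{second} applies to $f=\omega=\beta_t$ with $w=1$ and $h=1/(\mathcal B_t-1)$. Since $q^{r+1}h\le2/\lambda$, we obtain
\begin{align*}
0\le\E\binom Zs-\E\binom{Z'}s&\le\frac{\lambda^s}{s!}\sum_{R\subseteq\F^s,\ \kappa(R)\ge1}q^{r\dim R}\Lambda_R(\beta_t)
\le\frac{5^s}{s!}\sum_{a=0}^s(2s)^a\lambda^{s-a}\sum_{\kappa\ge1}(q^{3s}\gamma)^\kappa\\
&\le2\gamma\,(5q^3)^s\,\frac{(\lambda+2s)^s}{s!}\le2\gamma\,(5e^2q^3)^se^{\lambda}\le2q^{-10p}.
\end{align*}
By the Bonferroni inequalities, $\Pr(Z=0)$ lies between the partial sums of $\sum_s(-1)^s\E\binom Zs$ that end at $p-1$ and at $p$. The same holds for $Z'$, and $\E\binom{Z'}p\le(e\lambda/p)^p\le e^{-p}$. Hence
\[
|\Pr(Z=0)-(1-\lambda/b)^b|\le2pq^{-10p}+e^{-p}.
\]
Also $|(1-\lambda/b)^b-e^{-\lambda}|\le1/b\le q^{1-mt}$, and $\Delta_t\le mt/16$. So $\Pr(Z=0)=e^{-\lambda}+O(e^{-p})$.

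If $\lambda>p/10$, increase $r$ until $\lambda$ falls in $(p/(10q),p/10]$. This can only increase $\Pr(Z=0)$ and $e^{-\lambda}$. By the first case, both are $O(e^{-p/(10q)})$.
\end{proof}

\subsection{Bounds on the upper tail}

In this subsection the code is linear, $r=mn-K$, $1\le t<n$ and $g=g_t$. Let $j$ be an integer with $0\le j\le g/(2m)$, so that $j<n-t$. Define a real function $\mu$ by $\hat\mu(y)=\hat\sigma_t(y)$ if $y$ has rank at most $j$, and $\hat\mu(y)=0$ otherwise. Put
\[
f=\sigma_t-\mu,\qquad h=8q^{g-mn}.
\]
By Lemma \ref{fourier}(iii) we have $\hat\mu\ge0$, and $\hat\mu(0)=1$. So (\ref{poisson}) gives $Y_\mu\ge1$ for \emph{every} $H$. If $\ker H$ has no word of rank $t$, then $Y_f=-Y_\mu\le-1$. Hence, for every even $p$,
\begin{equation}\label{markov}
\Pr(d>t)\le2\,\E(Y_f^p).
\end{equation}
Both $\|\mu\|_\infty$ and $\|\mu\|_2^2$ are at most $\mathcal B_jq^{-mn}\le h/2$. Also $\|f\|_2^2\le\|\sigma_t\|_2^2=\|\sigma_t\|_\infty\le h/2$. With Lemma \ref{fourier}(i), this gives
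\begin{equation}\label{norms}
\|f\|_\infty\le h,\qquad\|f\|_2^2\le h,\qquad\|\hat f\|_\infty\le\min\big(1,4q^{-t(j+1)/2}\big).
\end{equation}

Lemma \ref{first} alone now yields an explicit bound, valid for every field and every rate.

\begin{prop}\label{explicit}
Let $1\le t<n$ and let $p\ge2$ be even, with $p\le\min\big(K-g_t,\,tg_t/(2m)\big)$. A random linear code satisfies $\Pr(d>t)\le(p+1)\,8^{p+1}q^{-p^2/4}$.
\end{prop}

\begin{proof}
Take $j=\lfloor g/(2m)\rfloor$. Then $\|\hat f\|_\infty\le4q^{-p/2}$ and $q^rh\le8q^{-p}$. There are at most $4q^{a(p-a)}$ subspaces of dimension $a$. By Lemma \ref{first}, their contribution to (\ref{expand}) is at most
\[
4\cdot8^p\,q^{-a^2-p(p-2a)_+/2}\le4\cdot8^p\,q^{-p^2/4}.
\]
Sum over $a$ and apply (\ref{markov}).
\end{proof}

From now on we assume the hypotheses of Theorem \ref{main}, with $L_0$ as large as needed. Note that $L\le K$. Call $t$ \emph{central} if
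\[
K/8\le g_t\le(2-\alpha)K .
\]
Put $\tau=(1-\alpha)^2/2$. For central $t$ we have $2mt\ge mn-g_t\ge(1-\alpha)^2mn$, and so
\begin{equation}\label{central}
\tau n\le t<n,\qquad\Delta_t\ge\tau L/128 .
\end{equation}

\begin{prop}\label{tail}
There are $c_1>0$ and $C_1\ge2$, depending only on $q$ and $\alpha$, such that a random linear code satisfies $\Pr(d>t)\le(\lambda_t/L)^{-c_1L}$ whenever $t$ is central and $\lambda_t\ge C_1L$.
\end{prop}

\begin{proof}
We may assume that $K\le m(n-t)$, since otherwise the probability is $0$. Put
\[
\xi=\frac{\lambda_t}L,\qquad j=\Big\lfloor\frac{\log_q\xi}{200n}\Big\rfloor,\qquad\zeta=\frac\tau{800},\qquad\theta=\frac\tau8 .
\]

\emph{Size of $j$.} By (\ref{lambda}), $\log_q\xi\le K-g$. If $m\le2n$, then $K-g\le7g$ gives $2mj\le28g/200$. If $m>2n$, then $K-g\le t(n-t)$ gives $2mj\le m(n-t)/100\le g/50$. In both cases $2mj\le g/6$. So $j$ is admissible, and $\mathcal B_j\le4q^{g/6}$.

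\emph{First bound.} By (\ref{norms}) and (\ref{central}), Lemma \ref{first} applies with $\eta=4\xi^{-2\zeta}$, which is at most $1$ if $C_1$ is large.

\emph{Second bound.} Let $\omega=\sigma_t+|\mu|$, so that $|f|\le\omega\le h$. The function $\mu$ is a combination of the functions $q^{-mn}\hat\one_i$, $i\le j$, with coefficients in $[0,1]$. By Lemma \ref{fourier}(iv), $\|\mu\|_1\le8q^{jn}$. Hence $\|\omega\|_1\le w:=9\xi^{1/200}$. We also have $\|\mu\|_1\le q^{mn}\|\mu\|_\infty\le\mathcal B_j$, so
\[
\Gamma(|\mu|)\le\|\mu\|_1\|\mu\|_2^2\le\mathcal B_j^2q^{-mn}\le2hq^{-2g/3}\le 2hq^{-\Delta_t}.
\]
Lemma \ref{fourier}(ii) gives $\Gamma(\sigma_t)\le18hq^{-\Delta_t}$. Since $\Gamma(\omega)\le4\Gamma(\sigma_t)+4\Gamma(|\mu|)$, Lemma \ref{second} applies with $\gamma=80q^{-\Delta_t}$.

\emph{Interpolation.} Take the geometric mean of the two bounds, with weights $1-\theta$ and $\theta$. We have $\eta^{1-\theta}\le\eta^{1/2}=2\xi^{-\zeta}$ and $w^\theta\le9\xi^{\zeta/2}$. For $\dim R=a$ this gives
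\[
|\Lambda_R(f)|\le h^a\,(2\xi^{-\zeta})^{(p-2a)_+}\,(9\xi^{\zeta/2})^p\,\gamma^{\theta\kappa(R)}.
\]
Let $p$ be the largest even integer not exceeding $\theta\tau L/512$. By (\ref{central}), $p\le\theta\Delta_t/4$, so $q^{3p}\gamma^\theta\le80q^{-\theta\Delta_t/4}\le1/2$. Since $p\le L$, (\ref{lambda}) gives $qp\cdot q^rh\le32q/\xi\le32q\,\xi^{-2\zeta}$. By (\ref{expand}) and Lemma \ref{count},
\begin{align*}
\E(Y_f^p)&\le(45\xi^{\zeta/2})^p\sum_{a=0}^p(32q\,\xi^{-2\zeta})^a(2\xi^{-\zeta})^{(p-2a)_+}\sum_{\kappa\ge0}(q^{3p}\gamma^\theta)^\kappa\\
&\le2(p+1)\big(1440\,q\,\xi^{-\zeta/2}\big)^p .
\end{align*}
The last step uses $a+(p-2a)_+\le p\le2a+(p-2a)_+$. If $C_1$ is large, (\ref{markov}) now gives $\Pr(d>t)\le\xi^{-\zeta p/4}$.
\end{proof}

\subsection{Proof of the theorem}

We repeatedly use the inequality $e^{-\lambda}\le(1+\lambda/L)^{-L}$. The case $t=0$ is trivial.

\paragraph{Linear codes, $t$ central.}
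Apply Proposition \ref{bulk} with $r=mn-K$. Conditioning on $H$ being onto changes probabilities by at most $q^{-K}$, so (a) follows from (\ref{central}). If $\lambda_t\le C_1L$, then (a) gives $\Pr(d>t)=O(e^{-c'\lambda_t})$ for some $c'>0$, hence (b). If $\lambda_t>C_1L$, then (b) follows from Proposition \ref{tail}.

\paragraph{Non-linear codes, $t$ central.}
This case is a birthday computation of a standard kind. Let $x_1,\dots,x_M$ be independent and uniform in $V$. The code is obtained by conditioning them to be distinct, an event that fails with probability at most $q^{K-mn}\le q^{-(1-\alpha)L}$. Put $v=\mathcal B_tq^{-mn}\le4q^{-K/8}$ and $k_0=\lfloor v^{-3/5}\rfloor$. Let $F_i$ be the event that the mutual distances of $x_1,\dots,x_i$ all exceed $t$.

Let $i\le k_0$. Given $F_i$ and all but one of these $i$ points, the remaining point is uniform on a set of density at least $1-iv\ge1/2$. So, given $F_i$, the balls of radius $t$ around two of the points meet in a set of expected density at most $2v^2$. Hence
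\[
1-iv\le\Pr(F_{i+1}\mid F_i)\le1-iv+i^2v^2 .
\]
It follows that $\Pr(F_k)=\exp\big(-\binom k2v+O(v^{1/5})\big)$ for $k\le\min(M,k_0)$.

If $M\le k_0$, we use $\binom M2v=\lambda_t+q^{K-mn}$ and get $\Pr(d>t)=e^{-\lambda_t}(1+O(e^{-cL}))$. This gives (a) and (b). If $M>k_0$, then $\Pr(d>t)\le2\Pr(F_{k_0})$. So both $\Pr(d>t)$ and $e^{-\lambda_t}$ are at most $\exp(-v^{-1/5}/3)\le\exp(-q^{K/40}/6)$. This again gives (a) and (b), since $L\ln(1+\lambda_t/L)=O(K^2)$.

\paragraph{Other values of $t$.}
If $g_t>(2-\alpha)K$, then $\lambda_t\le4q^{-(1-\alpha)K}$. So (a) follows from (\ref{lambda}), and (b) is trivial. If $t=n$, then $\Pr(d>t)=0$ and $\lambda_n\ge L$, so both hold.

There remains the case $t<n$ and $g_t<K/8$. Let $t'$ be the largest integer below $t$ with $g_{t'}\ge K/8$. It exists because $g_0=mn$. As $t'+1<n$, we have $g_{t'}\le4g_{t'+1}<K/2$. So $t'$ is central, and
\[
q^{K/2}/(4q)\le\lambda_{t'}\le\lambda_t\le q^K.
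\]
For large $K$ this gives $e^{-\lambda_t}\le e^{-\lambda_{t'}}\le e^{-L}$ and $1+\lambda_t/L\le(1+\lambda_{t'}/L)^3$. Since $\Pr(d>t)\le\Pr(d>t')$, both assertions for $t$ follow from those for $t'$, after a change of constants.\qed

\subsection{Proof of the corollaries}

For $t\le n$ we have
\begin{equation}\label{slope}
K-g_t=(t-\mathcal M)\Big(D+\frac{m+n}2-t\Big),
\end{equation}
and the second factor is at least $D$.

\begin{proof}[Proof of Corollary \ref{moments}]
We may take $L_0\ge1/c$. Then (b) and Bernoulli's inequality give $\Pr(d>t)=O(1/\lambda_t)$. By (\ref{lambda}) and (\ref{slope}), both $\Pr(d\le t_0-i)$ and $\Pr(d>t_0+i)$ are $O(q^{-(i-1/2)D})$ for $i\ge1$. So the first two moments of $d-t_0$ are both $\Pr(d>t_0)+O(q^{-D/2})$. Now apply (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{rare}]
Here $\varepsilon n^2\le L\le n^2$ and $D\ge\sqrt\varepsilon\,m/2$. By (\ref{lambda}) and (\ref{slope}), for large $n$,
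\[
\log_q(\lambda_t/L)\ge sD-\log_q(4qn^2)\ge sD/2.
\]
The first claim follows from (b).

If $K\le m(n-t)$, then $sD\le K-g_t\le n^2$. With $s\ge\varepsilon n$ this forces $m=O(n)$, so the first claim gives the upper bound $q^{-cm^2n^2}$. For the lower bound, there are at most $4q^{K(mn-K)}\le q^{m^2n^2}$ subspaces of dimension $K$. At least one has $d>t$, by the theorem of Delsarte and Gabidulin.
\end{proof}

\section{Codes with a random generator matrix}

A random linear code is often defined as the span of $K$ independent uniform matrices, without conditioning on its dimension. Let $d'$ be the least rank of a non-zero word of this span, with $d'=\infty$ if the span is zero. For this ensemble, the exponent in Theorem \ref{main}(b) has the right order for every $t$.

\begin{prop}\label{sharp}
Fix $q$ and $\varepsilon>0$. Suppose that $n\le m\le n/\varepsilon$, that $\varepsilon mn\le K\le(1-\varepsilon)mn$ and that $n$ is large. Define $\lambda_t$ and $L$ as for linear codes of dimension $K$. There are $c_2,C_2>0$, depending only on $q$ and $\varepsilon$, such that for all $0\le t<n$,
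\[
c_2\,(1+\lambda_t/L)^{-C_2L}\le\Pr(d'>t)\le C_2\,(1+\lambda_t/L)^{-c_2L}.
\]
\end{prop}

\begin{proof}
Put $r=mn-K$ and $\lambda=\lambda_t$. By (\ref{vol}) for $mn\times K$ matrices, the span has dimension $K-s$ with a probability that is within a factor $4$ of $q^{-s(r+s)}$. Given this, it is a random linear code, with $\lambda q^{-s}$ in place of $\lambda$. For $s\le K/2$, Theorem \ref{main} applies to it with $\alpha=1-\varepsilon$, and with $L$ replaced by a number in $[L/2,L]$. We may assume that the constant $c$ of the theorem is at most $\varepsilon$, so that $cL\le r$.

\emph{Upper bound.} By (b), the values $s\le K/2$ contribute at most
\[
4C\sum_sq^{-sr}(1+\lambda q^{-s}/L)^{-cL/2}\le4C(1+\lambda/L)^{-cL/2}\sum_sq^{-sr/2}.
\]
The others contribute $O(q^{-Kr/2})$. This is small enough, because $1+\lambda/L\le q^K$.

\emph{Lower bound.} Let $s\ge0$ be the least integer with $\lambda q^{-s}\le cL/4$. If $s\le K/2$, then (a) gives
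\[
\Pr(d'>t)\ge\tfrac18\,q^{-smn}\exp(-\lambda q^{-s}).
\]
If $s>K/2$, consider the outcome in which every generator equals one fixed matrix of rank $n$. It gives $\Pr(d'>t)\ge q^{-Kmn}\ge q^{-2smn}$. To conclude, note that $s$ and $\lambda q^{-s}/L$ are both $O(\ln(1+\lambda/L))$, and that $mn=O(L)$.
\end{proof}

\section{Conclusion}

For fixed $q$, $K\le\alpha mn$ and large $Kn/m$, we have determined the distribution of the minimum rank distance of a random code up to an exponentially small error, and bounded its upper tail.

For linear codes of exact dimension $K$, the exponent of the tail bound has the right order in two ranges. One is $\lambda_t\le cL/2$, by Theorem \ref{main}(a). The other consists of the distances between $\mathcal M+\varepsilon n$ and the Singleton bound at constant rate, by Corollary \ref{rare}. Between the two we have no matching lower bound, since that of Proposition \ref{sharp} comes from generator matrices of deficient rank. For instance, for square codes of constant rate, we know only that $\Pr(d>\lceil\mathcal M\rceil+1)$ lies between $q^{-n^4}$ and $q^{-cn^3}$. It would be interesting to find its true order, and to extend Theorem \ref{main} to rates tending to $1$, where Propositions \ref{bulk} and \ref{explicit} still apply.

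\end{document}
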